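\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\err}{\operatorname{err}}

\title{Weighted Polynomial Approximations to Halfspaces:\\Tight Bounds in Every Degree and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial regression algorithm learns halfspaces whenever they have good polynomial approximations in $L_1$. Bun and Steinke showed that this condition fails for heavy tails. Under the weight $\exp(-|x|^\gamma)$ with $\gamma<1$, the sign function is at some positive distance from all polynomials, and so is a coordinate halfspace under a product of such weights.

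We determine the approximation error, up to constant factors, for every direction, degree and dimension. Consider a halfspace with a bounded threshold and a unit normal whose entries have magnitudes $a_1\ge\dots\ge a_n$. Under the product weight, its distance from the polynomials of degree $d$ has order
\[
\frac1{\sqrt d}+\max_{j\le \min(d,n)}\frac{a_j}{\log(2d/j)}+(1-\gamma)\max_{j\le n}a_j(\log 2j)^{1/\gamma-1}.
\]
The constants are uniform as $\gamma\to1$, and the log-concave endpoint $\gamma=1$ is included. For fixed $\gamma<1$ this gives a dichotomy: an accuracy $\eps$ is either reached, up to a constant factor, at the Gaussian degree $1/\eps^2$, or is not reached at any degree. We also show that the usual reduction to one variable loses a polynomial factor in $n$.
\end{abstract}

\section{Introduction}

Many learning algorithms rest on the fact that a class of boolean functions is close to a space of low-degree polynomials. The main example is the $L_1$ regression algorithm of Kalai et al.~\cite{KKMS}. If every concept has a degree-$d$ approximation with $L_1$ error $\eps$ under the input distribution, the algorithm reaches error $\mathrm{opt}+O(\eps)$ in time $\mathrm{poly}(n^d,1/\eps)$, however the labels were generated. For halfspaces, such approximations exist under all log-concave distributions.

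Bun and Steinke \cite{BS} found a limit to this approach. They call a distribution on $\R$ \emph{log-superlinear} (LSL) if its density is at least a constant multiple of $\exp(-|x|^\gamma)$ for some $\gamma\in(0,1)$. Their main theorem says that for each LSL distribution there is an $\eps>0$ such that no polynomial approximates $\sgn(x)$ within $\eps$. They deduce the same for the halfspace $\sgn(x_1)$ under a product distribution whose first marginal is LSL. The value of $\eps$ is not determined, and the hard halfspace depends on only one variable. This leaves the following question.

\begin{question}\label{q}
Under a heavy-tailed product distribution on $\R^n$, how well can polynomials of degree $d$ approximate a given halfspace $\sgn(a\cdot x-\theta)$?
\end{question}

\subsection{Our Results}

For a function $F$ of a random vector $X$, write
\[
\err_d(F)=\inf_{\deg p\le d}\E|F-p(X)|,\qquad \err_\infty(F)=\inf_d\err_d(F).
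\]
Let $\nu_\gamma$ be the distribution with density $e^{-|x|^\gamma}/Z$, where $Z=2\Gamma(1+1/\gamma)$. Our answer to Question~\ref{q} uses two quantities.

\begin{definition}
Let $a\in\R^n$ be a unit vector, and let $a_1^*\ge\dots\ge a_n^*$ be the magnitudes of its entries. For $0<\gamma\le1$ and $d\ge1$, set
\[
\Delta_\gamma(a)=(1-\gamma)\max_{j\le n}a_j^*(\log 2j)^{1/\gamma-1},\qquad
\Phi_{\gamma,d}(a)=\frac1{\sqrt d}+\max_{j\le\min(d,n)}\frac{a_j^*}{\log(2d/j)}+\Delta_\gamma(a).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Fix $\gamma_0\in(0,1)$ and $A,V\ge1$. There are $c,C>0$, depending only on these three numbers, with the following property. Let $\gamma\in[\gamma_0,1]$, let $X_1,\dots,X_n$ be independent with densities $w_1,\dots,w_n$, and let $\|a\|_2=1$, $\theta\in\R$ and $d\ge1$.
\begin{enumerate}
\item If $w_j(x)\ge A^{-1}e^{-|x|^\gamma}$ for all $j$ and $x$, and $\E(a\cdot X-\theta)^2\le V$, then
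\[\err_d(\sgn(a\cdot X-\theta))\ge c\,\Phi_{\gamma,d}(a).\]
\item If $w_j(x)\le Ae^{-|x|^\gamma}$ for all $j$ and $x$, then
\[\err_d(\sgn(a\cdot X-\theta))\le C\,\Phi_{\gamma,d}(a).\]
\end{enumerate}
In particular, the error is $\Theta(\Phi_{\gamma,d}(a))$ when $X\sim\nu_\gamma^n$ and $|\theta|\le1$.
\end{theorem}

For $n=1$ the error has order $1-\gamma+1/\log(2d)$. Every LSL distribution dominates a multiple of some $\nu_\gamma$, so this case already gives the theorem of \cite{BS}, with the correct dependence on the degree and on $1-\gamma$. Their multivariate statement follows by freezing the other coordinates. We also prove an explicit bound: under $\nu_\gamma$, every polynomial has error at least $\cos(\pi\gamma/2)^{1/\gamma}$ (Proposition~\ref{prop:explicit}). This exceeds $0.015$ for $\gamma=0.99$, and tends to the trivial error $1$ as $\gamma\to0$.

When $\gamma<1$ is fixed, the last term of $\Phi_{\gamma,d}$ absorbs the middle one.

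\begin{corollary}\label{cor}
Fix $\gamma\in(0,1)$ and let $X\sim\nu_\gamma^n$. For all unit vectors $a$ and all $|\theta|\le1$,
\[
\err_d(\sgn(a\cdot X-\theta))=\Theta_\gamma\Big(\frac1{\sqrt d}+\max_{j\le n}a_j^*(\log2j)^{1/\gamma-1}\Big).
\]
\end{corollary}

Thus the error falls at the Gaussian rate until it reaches a floor of order $\Delta_\gamma(a)$, and then it stops. By the guarantee of \cite{KKMS}, polynomial regression learns the halfspaces with $\Delta_\gamma(a)\le\eps$ to error $\mathrm{opt}+O(\eps)$ in time $n^{O(1/\eps^2)}$. Up to constants, these are the only halfspaces with $|\theta|\le1$ that have $\eps$-approximations of any degree.

The floor cannot be read off from either of the two obvious one-variable problems. Take $a=(1,\dots,1)/\sqrt n$, for which it has order $(\log n)^{1/\gamma-1}/\sqrt n$. Freezing all coordinates but one accounts only for the term $j=1$, of order $1/\sqrt n$. In the other direction, the standard construction takes a univariate polynomial in $a\cdot x$. We show in Proposition~\ref{prop:ridge} that every such polynomial has error $\Omega(n^{-\gamma/(4-2\gamma)})$, which is polynomially larger than the optimum.

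Both halves of the proof go through plane waves $e^{i\Omega a\cdot x}$. The error for the halfspace turns out to be the reciprocal of the largest frequency $\Omega$ that polynomials can reproduce. For the floor, we use a one-sided stable law to find, in each coordinate, a function that is orthogonal to all polynomials and weakly correlated with the wave. We add these functions up along a random walk. Stopping the walk keeps it bounded and preserves orthogonality, and the weak correlations accumulate to a constant.

\subsection{Related Work}

Whether polynomials are dense under a weight on the line is Bernstein's approximation problem; see Borichev \cite{Bor} and Poltoratski \cite{Pol} for examples and general criteria. At the endpoint $\gamma=1$, logarithmic rates in one variable go back to Freud, Giroux and Rahman \cite{FGR} and Lubinsky \cite{Lub}, and we claim no novelty for the case $n=1$, $\gamma=1$. Bizeul and Klartag \cite{BK} proved a sharp $L_2$ inequality for this weight and tensorized it. This gives rates that are logarithmic in the degree for Lipschitz functions under $\nu_1^n$. Koehler and Wu \cite{KW} gave multivariate upper bounds under Carleman's condition, which fails for $\gamma<1$. To our knowledge, the dependence of the error on the normal vector had not been determined for any $\gamma\le1$.

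Under the Gaussian distribution the error has order $1/\sqrt d$ \cite{DKN,DKPZ}, which explains the first term of $\Phi_{\gamma,d}$. Blais, O'Donnell and Wimmer \cite{BOW} learn halfspaces under arbitrary product distributions by allowing general functions of a few coordinates as features. Our bounds concern polynomials in the original variables, as in \cite{BS}.

Several tools are borrowed. The function in Section~\ref{sec:one} is a form of Stieltjes' classical example for the moment problem \cite{Sti}. Smoothing a threshold by cutting off its Fourier transform is standard, and is used in \cite{DKN}; approximation by way of waves also underlies \cite{KW}. Products of Taylor polynomials with doubling degrees were used by Bakshi, Liu, Moitra and Tang \cite{BLMT} to approximate the real exponential. Our degree reduction uses the same orthogonal tensor expansion as \cite{BK}.

\section{The Lower Bound}

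We first treat one variable (\S\ref{sec:one}). We then show that three kinds of waves are far from polynomials, one for each term of $\Phi_{\gamma,d}$ (\S\ref{sec:waves}). Finally we pass from waves to halfspaces (\S\ref{sec:half}).

\subsection{Background}

Throughout, $\delta=1/\gamma-1$. The letters $c,C$ denote positive constants that depend only on $\gamma_0,A,V$ and may change from line to line. Polynomials may have complex coefficients; for a real target we can always take the real part. Permuting and reflecting coordinates preserves our hypotheses, and a coordinate with $a_j=0$ can be frozen. So we assume $a_1\ge\dots\ge a_n>0$.

We use the following known results.

\begin{theorem}[Nevai and Totik \cite{NT}]\label{thm:nt}
There is an absolute constant $M$ such that every polynomial $q$ of degree at most $k$ satisfies
$\int_\R|q'|e^{-|x|}dx\le M\log(k+2)\int_\R|q|e^{-|x|}dx$.
\end{theorem}

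Gaussian hypercontractivity \cite{OD} states that $\|p\|_4\le3^{d/2}\|p\|_2$ for polynomials of degree $d$ under the Gaussian distribution. With H\"older's inequality it gives $\|p\|_2\le3^d\|p\|_1$.

For $0<\gamma<1$ and $\kappa>0$ there is a positive random variable $T$, called one-sided stable, with $\E e^{-zT}=\exp(-\kappa z^\gamma)$ for $\operatorname{Re}z\ge0$ \cite[Chapter XIII]{Fel}. On the same half-plane,
\begin{equation}\label{eq:levy}
z^\gamma=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-zu})u^{-1-\gamma}\,du.
\end{equation}

\subsection{An Explicit Bound for One Variable}\label{sec:one}

\begin{lemma}\label{lem:char}
Let $T$ be a positive random variable whose characteristic function $\psi$ decays faster than any power. Then
\begin{equation}\label{eq:orth}
\int_\R q(x)\psi(x)e^{-itx}\,dx=0\qquad\text{for all polynomials $q$ and all $t\le0$.}
\end{equation}
Moreover, $\int_\R|\sgn(x)-q(x)|\,|\psi(x)|\,dx\ge2\,\E[1/T]$ for every polynomial $q$.
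\end{lemma}

\begin{proof}
The density $\varphi(t)=\frac1{2\pi}\int\psi(x)e^{-itx}dx$ of $T$ is smooth and vanishes for $t\le0$. Differentiating gives \eqref{eq:orth}. Hence
\[
\int(\sgn-q)\psi=\lim_{u\downarrow0}\int\sgn(x)e^{-u|x|}\psi(x)\,dx=\lim_{u\downarrow0}\E\frac{2iT}{u^2+T^2}=2i\,\E[1/T].\qedhere
\]
\end{proof}

For $\gamma<1$, let $T$ be one-sided stable with $\kappa=1/\cos(\pi\gamma/2)$. Its characteristic function is
\begin{equation}\label{eq:g}
\psi(x)=e^{-|x|^\gamma}g(x),\qquad g(x)=\exp\big(i\tan(\pi\gamma/2)\sgn(x)|x|^\gamma\big).
\end{equation}

\begin{proposition}\label{prop:explicit}
If $X\sim\nu_\gamma$ with $0<\gamma<1$, then $\err_\infty(\sgn X)\ge\cos(\pi\gamma/2)^{1/\gamma}$.
\end{proposition}

\begin{proof}
The density of $X$ is $|\psi|/Z$, and $\E[1/T]=\int_0^\infty e^{-\kappa z^\gamma}dz=\kappa^{-1/\gamma}Z/2$. Apply Lemma~\ref{lem:char}.
\end{proof}

\subsection{Waves That Polynomials Cannot Approximate}\label{sec:waves}

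\begin{proposition}\label{prop:waves}
Let $Y_1,\dots,Y_m$ be independent with law $\nu$, and let $s\in\R^m$ and $d\ge1$. Then $\err_d(e^{is\cdot Y})\ge\eta:=2^{-1/\gamma_0}/40$ in each of the following cases, for a suitable constant $C$.
\begin{enumerate}
\item[(a)] $\nu$ is standard Gaussian and $\|s\|_2\ge4\sqrt d$.
\item[(b)] $\nu$ has density $1/(\pi\cosh x)$ and $\min_js_j\ge C\log(2+d/m)$.
\item[(c)] $\nu=\nu_\gamma$ with $\gamma_0\le\gamma<1$, and $\min_js_j\ge C(1-\gamma)^{-1}(\log4m)^{-\delta}$.
\end{enumerate}
\end{proposition}

For the first two cases it is enough to show that
\begin{equation}\label{eq:quarter}
|\E[p(Y)e^{-is\cdot Y}]|\le\tfrac14\E|p(Y)|\qquad\text{whenever }\deg p\le d.
\end{equation}
Indeed, if $p$ approximates the wave with error $\eps$, then \eqref{eq:quarter} gives $1\le\eps+(1+\eps)/4$, so $\eps\ge3/5$.

\begin{proof}[Proof of (a)]
Rotating and conditioning reduces \eqref{eq:quarter} to $m=1$. The $k$th normalized Hermite coefficient of $e^{isY}$ is $e^{-s^2/2}(is)^k/\sqrt{k!}$. So the projection of the wave onto degree at most $d$ has squared norm $e^{-s^2}\sum_{k\le d}s^{2k}/k!\le2^de^{-s^2/2}$. By Cauchy--Schwarz and hypercontractivity, the left side of \eqref{eq:quarter} is at most $(3\sqrt2)^de^{-4d}\|p\|_1\le\|p\|_1/4$.
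\end{proof}

\begin{proof}[Proof of (b)]
Let $q$ be univariate of degree at most $k$. The density of $\nu$ is comparable to $e^{-|x|}$, so Theorem~\ref{thm:nt} holds for $\nu$ with some absolute constant $M'$. Taylor's formula then gives
\[
\E|q(Y_j-i)|\le\sum_{r\ge0}\frac{(M'\log(k+2))^r}{r!}\,\E|q(Y_j)|=(k+2)^{M'}\E|q(Y_j)|.
\]
Move the line of integration from $\R$ to $\R-i$. No pole is crossed, and $|\cosh(x-i)|\ge\frac12\cosh x$. With $K=M'+1$ we obtain
\[
|\E[q(Y_j)e^{-is_jY_j}]|\le e^{-s_j}(k+2)^K\,\E|q(Y_j)|.
\]
By Hahn--Banach there is a function $u_{j,k}$, bounded by $e^{-s_j}(k+2)^K$, with $\E[qu_{j,k}]=\E[qe^{-is_jY_j}]$ for all such $q$. Put $u_{j,-1}=0$ and $h_{j,k}=u_{j,k}-u_{j,k-1}$. Then $h_{j,k}$ annihilates polynomials of degree less than $k$. For every $p$ of total degree at most $d$,
\[
\E[p(Y)e^{-is\cdot Y}]=\sum_{k_1+\dots+k_m\le d}\E\Big[p(Y)\prod_jh_{j,k_j}(Y_j)\Big].
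\]
To check this, let $p$ be a monomial. Terms in which some $k_j$ exceeds the exponent of $Y_j$ vanish, and the remaining terms telescope in each coordinate.

The sum has $\binom{d+m}m\le(e(1+d/m))^m$ terms, and $\prod_j(k_j+2)\le(2+d/m)^m$ in each of them. It is therefore at most
\[
\big(2e^{1-\min_js_j}(2+d/m)^{K+1}\big)^m\,\E|p(Y)|
\]
in absolute value. This proves \eqref{eq:quarter} for large enough $C$.
\end{proof}

In case (c) the degree plays no role, and the frequencies $s_j$ may tend to zero as $m$ grows. Each coordinate of the wave is then easy to approximate by itself. The next lemma shows that a small obstruction remains in each coordinate.

\begin{lemma}\label{lem:weak}
Let $Y\sim\nu_\gamma$ with $\gamma_0\le\gamma<1$, and let $m\ge1$. There are a number $t_0\le C(1-\gamma)^{-1}(\log4m)^{-\delta}$ and a function $v$ with $|v|=1$ such that:
\begin{enumerate}
\item $\beta=\E v(Y)$ is real, and $\beta\ge2^{-1/\gamma}/(4\sqrt m)$;
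\item $\E[q(Y)v(Y)e^{isY}]=0$ for all polynomials $q$ and all $s\ge t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of the stable variable in \eqref{eq:g}. We take $v(x)=g(x)e^{-it_0x}$. Then the second property is \eqref{eq:orth}, and $\beta=2\pi\varphi(t_0)/Z$. It remains to find a small $t_0$ at which $\varphi$ is large enough.

By Plancherel's theorem, $I:=\int\varphi^2=2^{-1/\gamma}Z/(2\pi)$. Put $L=\frac14\log4m$, and define $\lambda>0$ by $\kappa\lambda^\gamma=L$. Since
\[
1-e^{-\lambda u}\cos xu\le(1-e^{-\lambda u})+(1-\cos xu),
\]
formula \eqref{eq:levy} gives $\kappa\operatorname{Re}(\lambda+ix)^\gamma\le L+|x|^\gamma$. So the Fourier transform of $\varphi(t)e^{-\lambda t}$ has modulus at least $e^{-L}|\psi|$. Using Plancherel again, and then $\int\varphi=1$,
\[
e^{-2L}I\le\int_0^\infty\varphi(t)^2e^{-2\lambda t}dt\le\max_{0\le t\le2L/\lambda}\varphi(t)+e^{-4L}I.
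\]
Let $t_0$ attain this maximum. As $e^{-2L}=1/(2\sqrt m)\le1/2$, we get $\varphi(t_0)\ge I/(4\sqrt m)$, which is the first property.

Finally, $t_0\le2L/\lambda=2\kappa^{1/\gamma}L^{-\delta}$. We have $\kappa\le1/(1-\gamma)$ and $(1-\gamma)^{-\delta}\le e$, so $\kappa^{1/\gamma}\le e/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waves}(c)]
Take $v$ from Lemma~\ref{lem:weak}, and let $S_k=\sum_{j\le k}v(Y_j)$. Let $\tau$ be the first $k\le m$ with $|S_k|\ge4\sqrt m$, or $m$ if there is none. Then $|S_\tau|\le5\sqrt m$. The event $\{\tau\ge j\}$ depends only on $Y_1,\dots,Y_{j-1}$, so
\[
\E S_\tau=\beta\,\E\tau,\qquad\E|S_\tau-\beta\tau|^2\le m.
\]
If $\PP[\tau=m]\ge1/2$, then $\E S_\tau\ge\beta m/2$. Otherwise $\E|S_\tau|\ge2\sqrt m$, and so $\beta\,\E\tau\ge2\sqrt m-\sqrt m$. In both cases $\E S_\tau\ge2^{-1/\gamma}\sqrt m/8$.

Now consider
\[
h=e^{is\cdot Y}S_\tau=\sum_{j=1}^mv(Y_j)e^{is_jY_j}\cdot\Big(\mathbf 1[\tau\ge j]\prod_{l\ne j}e^{is_lY_l}\Big).
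\]
The factor in parentheses does not depend on $Y_j$. Integrating the $j$th term over $Y_j$ first, we see that $\E[hp(Y)]=0$ for every polynomial $p$. Hence
\[
5\sqrt m\;\E|e^{-is\cdot Y}-p(Y)|\ge|\E[he^{-is\cdot Y}]|=\E S_\tau\ge2^{-1/\gamma}\sqrt m/8.
\]
Complex conjugation gives the claim.
\end{proof}

\subsection{From Waves to Halfspaces}\label{sec:half}

A wave is a superposition of parallel thresholds, so it can be hard to approximate only if the thresholds are hard on average.

\begin{lemma}\label{lem:super}
Let $Y$ have a density and finite moments, and let $\ell=b\cdot Y$ with $b\neq0$. For all $K,\Omega>0$,
\[
\err_d(e^{i\Omega\ell})\le2\,\PP[|\ell|>K]+\frac\Omega2\int_{-K}^K\err_d(\sgn(\ell-t))\,dt.
\]
\end{lemma}

\begin{proof}
The expression $\cos(\Omega K)+\frac{i\Omega}2\int_{-K}^K\sgn(\ell-t)e^{i\Omega t}dt$ equals $e^{i\Omega\ell}$ when $|\ell|\le K$, and has modulus one otherwise. The integrand is a continuous $L_1$-valued function of $t$, and $\err_d$ is a continuous seminorm on $L_1$ that vanishes on constants. Apply the triangle inequality.
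\end{proof}

To use this for a single threshold, we extract a Gaussian summand from the input distribution and let it do the averaging.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $\nu$ be any one of the three laws in Proposition~\ref{prop:waves}. Its density is at most $Ce^{-|x|^\gamma}$. The same holds for $\nu*N(0,1)$, because $e^{-|x-t|^\gamma}\le e^{1+|t|}e^{-|x|^\gamma}$. So for a constant $\alpha\in(0,1/2]$, the law of each $X_j$ dominates $\alpha\,(\nu*N(0,1))$. We may therefore write
\begin{equation}\label{eq:split}
X_j=\xi_j(Y_j+G_j)+(1-\xi_j)R_j,
\end{equation}
where all variables on the right are independent, $\xi_j$ is Bernoulli with mean $\alpha$, $Y_j\sim\nu$, and $G_j\sim N(0,1)$.

Fix $k\le n$, and define
\[
b=(\xi_ja_j)_{j\le n},\qquad\sigma=\|b\|_2,\qquad m=\sum_{j\le k}\xi_j,\qquad W=\sum_j(1-\xi_j)a_jR_j-\theta.
\]
The variable $\sigma^2m/k$ lies in $[0,1]$ and has mean at least $\alpha^2$. So it is at least $\alpha^2/2$ with probability at least $\alpha^2/2$. Also $W=\E[a\cdot X-\theta\mid\xi,R]$, so $\E W^2\le V$. By Chebyshev's inequality, with probability at least $\alpha^2/4$ we have
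\begin{equation}\label{eq:good}
\sigma^2\ge\alpha^2/2,\qquad m\ge\alpha^2k/2,\qquad|W|\le2\sqrt V/\alpha.
\end{equation}

Condition on values of $\xi,R$ that satisfy \eqref{eq:good}, and put $\ell=b\cdot Y$. Choose a constant $K$ with $\PP[|\ell|>K]\le\eta/4$, which is possible since $\E\ell^2\le C$. We have $a\cdot X-\theta=\ell-t$, where $t=-W-b\cdot G$ has density at least $c$ on $[-K,K]$. Once $G$ is also fixed, a polynomial of degree $d$ in $X$ becomes a polynomial of degree at most $d$ in $Y$. By Lemma~\ref{lem:super}, its error conditional on $\xi,R$ is at least
\[
c\int_{-K}^K\err_d(\sgn(\ell-t))\,dt\ge\frac{c\eta}\Omega
\qquad\text{for any $\Omega>0$ with }\err_d(e^{i\Omega\ell})\ge\eta.
\]

It remains to choose $\Omega$. In case (a), take $\Omega=4\sqrt d/\sigma\le C\sqrt d$. In the other two cases, keep the $m$ variables $Y_j$ with $j\le k$ and $\xi_j=1$, and freeze the rest. Freezing only multiplies the wave by a constant of modulus one, and each remaining frequency is at least $\Omega a_k$. Since $m\ge\max(1,ck)$, Proposition~\ref{prop:waves} allows
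\[
\Omega=\frac{C\log(2d/k)}{a_k}\quad\text{in case (b), if $k\le d$},\qquad
\Omega=\frac C{(1-\gamma)a_k(\log2k)^\delta}\quad\text{in case (c).}
\]
Maximizing over $k$ shows that the error is at least a constant times each of the three terms of $\Phi_{\gamma,d}(a)$. For $\gamma=1$ the last term is zero and case (c) is not needed.
\end{proof}

\section{The Upper Bound}

We approximate a wave separately in each coordinate (\S\ref{sec:taylor}), combine the resulting products into an approximation to the halfspace (\S\ref{sec:combine}), and then reduce the total degree (\S\ref{sec:degree}).

\subsection{Approximating a Wave in One Variable}\label{sec:taylor}

The error must depend smoothly on the frequency, since this is what will confine it to a thin slab around the threshold. For a function $u$ of $\omega\in[-1,1]$, let
\[
\|u\|_*=\sum_{r=0}^3\frac1{r!}\sup_{|\omega|\le1}|u^{(r)}(\omega)|.
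\]
By Leibniz's rule, $\|uv\|_*\le\|u\|_*\|v\|_*$.

\begin{lemma}\label{lem:taylor}
There is $b>0$, depending only on $\gamma_0$, such that the following holds. Let $s>0$ and let $k\ge2$ be an integer with $\delta sk^\delta\le b/2$. Then there is a polynomial $P_{s,k}(\omega,x)$, of degree at most $2k^2e^{2s/b}$ in $x$, such that $P_{s,k}(0,x)=1$ and
\[
\big\|e^{-i\omega sx}P_{s,k}(\omega,x)-1\big\|_*\le C\min(1,s)\,2^{-k}e^{|x|^\gamma/4}\qquad\text{for all }x\in\R.
\]
\end{lemma}

\begin{proof}
For $m\ge2$ let $Q_m(y)=\sum_{r<m}(iy)^r/r!$ and $\rho_m(y)=e^{-iy}Q_m(y)-1$. Then $\rho_m(0)=0$ and $\rho_m'(y)=-ie^{-iy}(iy)^{m-1}/(m-1)!$. Integrating once and differentiating twice, we get
\[
\|\rho_m(\omega y)\|_*\le3m(m+|y|)^2|y|^m/m!.
\]
Suppose that $|y|\le\lambda mt/100$, where $0<\lambda\le1$ and $t\ge0$. Since $m!\ge(m/e)^m$ and $12m^3(e/100)^m\le1$,
\begin{equation}\label{eq:rho}
\|\rho_m(\omega y)\|_*\le\lambda\max(t,t^2)^m\le\lambda4^{-m}\exp(C_0mt^{\gamma/2}).
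\end{equation}
Here $C_0=3+4/\gamma_0$, which ensures that $4\max(t,t^2)\le\exp(C_0t^{\gamma/2})$ for all $t\ge0$.

Put $B=64C_0^2$ and $b=B^{-1/\gamma_0}/100$. Let $L=\lceil2sk^\delta/b\rceil$, and for $0\le l<L$ set $m_l=2^lk$ and $\sigma_l=bm_l^{-\delta}$. The hypothesis gives $(L-1)\delta\le1$, so each $\sigma_l$ is at least $bk^{-\delta}/2$. Consequently
\[
\lambda:=s\Big/\sum_l\sigma_l\le\min(1,sk^\delta/b).
\]
Define
\[
P_{s,k}(\omega,x)=\prod_{l<L}Q_{m_l}(\omega\lambda\sigma_lx)=e^{i\omega sx}\prod_{l<L}\big(1+\rho_{m_l}(\omega\lambda\sigma_lx)\big).
\]
Its degree in $x$ is less than $2^Lk$. We have $sk^\delta-s\le\delta sk^\delta\log k\le(b/2)\log k$, and so $2^Lk\le2k^2e^{2s/b}$.

Apply \eqref{eq:rho} to the $l$th factor with $t=|x|/(Bm_l)^{1/\gamma}$. This gives
\[
\|\rho_{m_l}(\omega\lambda\sigma_lx)\|_*\le\lambda4^{-m_l}\exp\big(\tfrac18\sqrt{m_l|x|^\gamma}\big).
\]
Now expand the product over nonempty sets $J$ of indices. The numbers $K_J=\sum_{l\in J}m_l$ are distinct multiples of $k$, and $\sum_{l\in J}\sqrt{m_l}\le4\sqrt{K_J}$. Since $\frac12\sqrt{K_J|x|^\gamma}\le(K_J+|x|^\gamma)/4$ and $e^{1/4}/4<1/3$, the norm in the statement is at most
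\[
\lambda e^{|x|^\gamma/4}\sum_{r\ge1}3^{-rk}\le2\lambda3^{-k}e^{|x|^\gamma/4}.
\]
The bound on $\lambda$, together with $k^\delta(2/3)^k\le C$, completes the proof.
\end{proof}

\subsection{Approximating the Halfspace}\label{sec:combine}

We need the following consequence of theorems of Rogozin and Ball.

\begin{theorem}[see \cite{RV}]\label{thm:ball}
If $X_1,\dots,X_n$ are independent with densities bounded by $K$, and $\|a\|_2=1$, then $a\cdot X$ has density bounded by $\sqrt2K$.
\end{theorem}

Assume the hypotheses of part 2 of Theorem~\ref{thm:main}. Put $\Omega=c_0/\Phi_{\gamma,d}(a)$ and $s_j=\Omega a_j$, where the small constant $c_0\le1$ is chosen last. Until then, no constant $C$ depends on $c_0$. The definition of $\Phi_{\gamma,d}$ gives
\begin{equation}\label{eq:s}
\sum_js_j^2\le c_0^2d,\qquad s_j\le c_0\log(2d/j)\ \ (j\le d),\qquad(1-\gamma)s_j(\log2j)^\delta\le c_0.
\end{equation}

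Let $k_j=k_0+\lceil2\log_2j\rceil$, and let $U_j(x)=C\min(1,s_j)2^{-k_j}e^{|x|^\gamma/4}$ be the corresponding bound in Lemma~\ref{lem:taylor}. Because $w_j\le Ae^{-|x|^\gamma}$, we can fix a constant integer $k_0\ge2$ with
\begin{equation}\label{eq:U}
\sum_j\|U_j(X_j)\|_2\le\tfrac12.
\end{equation}
For small $c_0$, the last inequality in \eqref{eq:s} shows that Lemma~\ref{lem:taylor} applies to $(s_j,k)$ for all $2\le k\le k_j$. Write $P_j=P_{s_j,k_j}$ and $z=\Omega(a\cdot x-\theta)$, and define $F_\omega$ and $\Psi_x$ by
\[
F_\omega(x)=e^{-i\omega\Omega\theta}\prod_jP_j(\omega,x_j)=e^{i\omega z}\Psi_x(\omega).
\]
Then $\Psi_x(0)=1$ and $\|\Psi_x\|_*\le\prod_j(1+U_j(x_j))$.

Fix a smooth even function $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and set
\[
H(z)=\frac1{\pi i}\int\chi(\omega)\frac{e^{i\omega z}-1}\omega\,d\omega,\qquad
q(x)=\frac1{\pi i}\int\chi(\omega)\frac{F_\omega(x)-1}\omega\,d\omega.
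\]
Note that $q$ is a polynomial in $x$.

\begin{lemma}\label{lem:q}
$\E|q(X)-\sgn(a\cdot X-\theta)|\le C/\Omega$.
\end{lemma}

\begin{proof}
The function $H$ is odd, and $H'$ is a Schwartz function with integral $2$. Hence $|H(z)-\sgn z|\le C/(1+z^2)$. Next,
\[
q(x)-H(z)=\frac1{\pi i}\int e^{i\omega z}\chi(\omega)\frac{\Psi_x(\omega)-1}\omega\,d\omega.
\]
The quotient equals $\int_0^1\Psi_x'(t\omega)\,dt$, so it and its first two derivatives are bounded by $6\|\Psi_x\|_*$. We bound the integral directly when $|z|\le1$, and integrate by parts twice otherwise. This gives
\[
|q(x)-\sgn z|\le\frac C{1+z^2}\prod_j(1+U_j(x_j)).
\]
Let $\widetilde X_j$ be independent with densities proportional to $(1+U_j)w_j$. These densities are bounded by a constant, and the product of the normalizing factors is at most $e^{1/2}$ by \eqref{eq:U}. The expected error is therefore at most $C\,\E[(1+\Omega^2(a\cdot\widetilde X-\theta)^2)^{-1}]$. By Theorem~\ref{thm:ball}, this is at most $C/\Omega$.
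\end{proof}

\subsection{Reducing the Degree}\label{sec:degree}

The total degree of $q$ grows with $n$, but little of its $L_2$ mass lies above degree $d$. Let $\Lambda_d$ be the orthogonal projection onto polynomials of degree at most $d$, with respect to the law of $X$.

\begin{lemma}\label{lem:proj}
If $c_0$ is small enough, then $\|F_\omega-\Lambda_dF_\omega\|_2\le C|\omega|/\sqrt d$ for all $|\omega|\le1$.
\end{lemma}

\begin{proof}
Fix $\omega$. By \eqref{eq:U}, each $\|P_j\|_2\ge1/2$ and $\|F_\omega\|_2\le2$. Expand $P_j(\omega,\cdot)$ in the orthonormal polynomials of $X_j$. Let $N_j$ be a random degree, drawn with probability proportional to the squared modulus of its coefficient, independently for different $j$. Products of these orthonormal polynomials with total degree at most $d$ span the range of $\Lambda_d$. Hence
\[
\|F_\omega-\Lambda_dF_\omega\|_2^2=\|F_\omega\|_2^2\;\PP\Big[\sum_jN_j>d\Big].
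\]

For any polynomial $r$ of degree at most $D$ we have $\PP[N_j>D]\le4\|P_j-r\|_2^2$. We take $r=1$, and then $r=P_{s_j,k}(\omega,\cdot)$ for $2\le k\le k_j$. The errors in Lemma~\ref{lem:taylor} vanish at $\omega=0$, so each is at most $|\omega|$ times its $\|\cdot\|_*$ norm. It follows that
\[
\PP[N_j>0]\le C\omega^2s_j^2,\qquad\PP[N_j>2k^2e^{2s_j/b}]\le C\omega^2s_j^24^{-k}.
\]
The second bound also holds for $k>k_j$, where the probability is zero. Summing over $k$ gives
\[
\E N_j\le\E N_j^2\le C\omega^2s_j^2e^{4s_j/b}.
\]

Take $c_0\le b/8$. For $j>d$, the first inequality in \eqref{eq:s} and the ordering of the $s_j$ give $s_j\le c_0$. For $j\le d$ we use the second inequality. Together these yield
\[
\sum_js_j^2e^{4s_j/b}\le2c_0^2d+c_0^2\sum_{j\le d}\log^2(2d/j)\sqrt{2d/j}\le Cc_0^2d.
\]
So for small $c_0$, the sum $\sum_jN_j$ has mean at most $d/2$ and variance at most $\omega^2d$. By Chebyshev's inequality it exceeds $d$ with probability at most $4\omega^2/d$.
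\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
By the definition of $q$ and Lemma~\ref{lem:proj},
\[
\|q-\Lambda_dq\|_2\le\frac1\pi\int|\chi(\omega)|\frac{\|F_\omega-\Lambda_dF_\omega\|_2}{|\omega|}\,d\omega\le\frac C{\sqrt d}.
\]
By Lemma~\ref{lem:q}, the real part of $\Lambda_dq$ has $L_1$ error at most $C/\Omega+C/\sqrt d$. With $c_0$ now fixed, this is $O(\Phi_{\gamma,d}(a))$.
\end{proof}

\section{On the Reduction to One Variable}

The polynomial just constructed treats each coordinate separately. We now show that no polynomial in $a\cdot x$ alone can match it. In this section the constants depend on $\gamma$.

\begin{proposition}\label{prop:ridge}
Fix $\gamma\in(0,1)$, let $X\sim\nu_\gamma^n$, and put $S=n^{-1/2}\sum_jX_j$. Every univariate polynomial $q$ satisfies $\E|q(S)-\sgn S|\ge cn^{-\gamma/(4-2\gamma)}$.
\end{proposition}

\begin{proof}
Let $r=n^{\gamma/(4-2\gamma)}$, so that $r^{2-\gamma}=n^{\gamma/2}$, and let $f$ be the density of $S$. Use \eqref{eq:split} with $\nu$ Gaussian and $\theta=0$. Given values of $\xi,R$ satisfying \eqref{eq:good}, the sum $S$ is Gaussian with bounded mean and with variance in $[\alpha^2,2]$. Hence $f(x)\ge ce^{-Cx^2}$.

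Alternatively, condition on $X_2,\dots,X_n$. Their contribution to $S$ is bounded by a constant with probability at least $1/2$. So $f(x)\ge c\exp(-Cn^{\gamma/2}|x|^\gamma)$ for $|x|\ge1$. Using the first bound for $|x|\le r$ and the second for $|x|>r$, we get
\[
f(x)\ge c\exp\big(-Cr^2\min(|x/r|^2,|x/r|^\gamma)\big).
\]

For any $D>0$, exponential tilting of a one-sided stable law gives a positive variable $T$ with
\[
\E e^{-zT}=\exp\big(-Dr^2((1+z/r)^\gamma-1)\big),\qquad\E T=D\gamma r.
\]
By \eqref{eq:levy}, the quantity $\operatorname{Re}(1-iy)^\gamma-1$ is a positive multiple of $\int_0^\infty(1-\cos yu)e^{-u}u^{-1-\gamma}du$. Restricting to $u\le\min(1,1/|y|)$ shows that it is at least $c\min(y^2,|y|^\gamma)$. So for a large constant $D$, the characteristic function $\psi$ of $T$ decays faster than any power and satisfies $f\ge c|\psi|$. By Lemma~\ref{lem:char} and Jensen's inequality, the error is at least $2c\,\E[1/T]\ge2c/(D\gamma r)$.
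\end{proof}

\section{Further Work}

Theorem~\ref{thm:main} is tight for thresholds within a bounded number of standard deviations of the mean. What is the error, relative to the measure of the halfspace, when the threshold lies far in the tail? There a single large coordinate can be the most likely way to cross the threshold, and we expect a different formula.

Both of our bounds use independence, and both concern polynomials only. They do not decide whether some other small feature space works for every isotropic distribution whose marginals have bounded densities and tails $\exp(-|x|^\gamma)$. Diakonikolas and Kane \cite{DK} raise a related question about computational lower bounds under heavy tails.

\end{document}
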